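# The Sample Complexity of Multi-layered Gaussian Graphical Models without Eigenvalue Conditions: A Product Law and the Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layered Gaussian graphical models describe Omics data through directed edges between molecular compartments and undirected edges inside them. Their existing theory assumes bounded eigenvalues, and we study what happens without this assumption. Suppose each of $p$ nodes has at most $s$ parents and $d$ neighbors, and every edge has partial correlation at least $\kappa$ in magnitude. Either kind of edge alone can be learned from $O((s+d)\kappa^{-2}\log p)$ samples. We prove that the two together require more than $sd$ samples, even if the directed edges are given, and however many conditions share the graph. For fixed $\kappa$ and $\min(s,d)\gg\log p$, the sample complexity is $(1+o(1))sd$. Next, for known directed edges, $\kappa\le1/d$ and condition number $\chi$, we determine it up to constants. It passes from a sum to the product through a regime of order $\chi^{2/3}$. Finally, when each node has its own independent block of parents, an alternating estimator replaces the degree, up to logarithms, by the Lovász number of the complement of the undirected graph. This number gives the minimax rate for the between-layer weights on every graph.

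## 1 Introduction

Studies of complex diseases often record genomic, transcriptomic and proteomic measurements on the same subjects, under several conditions. Majumdar and Michailidis (2018), building on Lin et al. (2016), model such data by stacking Gaussian Graphical Models (GGM). Each layer is a sparse regression on the layer above, and the regression errors have a sparse precision matrix. A basic question is how many samples it takes to learn the resulting graph.

The known guarantees require well-conditioned covariance matrices, which excludes tightly co-regulated groups of molecules. For a single layer this requirement is unnecessary: Misra et al. (2020) recover a graph of degree $d$ from $O(d\kappa^{-2}\log p)$ samples at any condition number. The analogous statement holds for sparse regression. Since a multi-layer likelihood splits into two-layer problems made of these ingredients, one would expect the two costs to add. We show that they multiply.

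**Contributions.** There are three main results.

1. Without eigenvalue conditions, graph selection has a sharp threshold at $sd$ samples, although a node has only $O(s+d)$ parameters. Integration across conditions does not lower the threshold (Theorem 2, Corollary 3).
2. With known parents, $\kappa\le 1/d$ and condition number $\chi$, the sample complexity has order
$$s+\frac{\log p}{\kappa^2}+\min\Big\{sd,\ \Big(\frac{s^2\chi^2\log p}{\kappa^2}\Big)^{1/3}\Big\}$$
(Theorem 4). This quantifies what an eigenvalue assumption provides.
3. For independent blocks of parents, the multiplier of $s$ is governed by the largest eigenvalue of the standardized precision matrix. Its supremum on a graph $G$ is the Lovász number $\vartheta(\bar G)$. An alternating estimator attains the corresponding rate with no dependence on the condition number (Theorem 5, Corollary 6).

The product arises as follows. If $d$ errors nearly sum to zero, an edge may be visible only through their sum. The sum of the corresponding responses involves $sd$ unknown regression weights, which can absorb it completely until $n>sd$.

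**Related work.** Our models are chain graphs in the sense of Andersson et al. (2001). For undirected graphs, Wang et al. (2010) gave lower bounds, and Misra et al. (2020) and Kelner et al. (2020) gave upper bounds free of the condition number. Gao et al. (2022) treated directed acyclic graphs with equal variances. For two layers, Cai et al. (2013), Chen et al. (2016), Lin et al. (2016) and Majumdar and Michailidis (2018) obtained upper bounds under eigenvalue and further structural conditions. Regressing a node on its Markov blanket, which can have about $sd$ elements, readily gives an upper bound of order $sd\kappa^{-2}\log p$. To our knowledge, no earlier lower bound for graph selection involves the product.

Several of our tools are borrowed. The selection rules of Lemma 1 and Algorithm 1 follow Misra et al. (2020) and Kelner et al. (2020). Passing to residuals is the idea of restricted likelihood (Patterson and Thompson, 1971). Algorithm 2 combines the pairwise regressions of Ren et al. (2015) with a corrected Gram matrix, in the spirit of Loh and Wainwright (2012). Section 3 concerns the seemingly unrelated regressions of Zellner (1962). It uses alternation on fresh samples (Jain and Tewari, 2015; Chen and Banerjee, 2017), double cross-fitting (Newey and Robins, 2018), and a dyadic discretization as in Friedman et al. (1989).

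**Organization of paper.** Section 2 gives the model, the product law and the dependence on the condition number. Section 3 studies the role of the within-layer graph, and Section 4 is a discussion. All proofs are in the Appendix.

**Notation.** The letters $c,C,C_0,C_1$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$. The largest eigenvalue is $\Lambda_{\max}$. Throughout, $p$ exceeds a universal constant, $1\le s,d\le p$ and $0<\kappa\le1/4$.

## 2 The Sample Complexity of Multi-layer Graph Selection

### 2.1 Formulation

Consider any number of layers with $p$ nodes in total, generated by
$$\mathbb D_1=\mathbb E_1,\qquad \mathbb D_m=\mathbb D_{m-1}B_m+\mathbb E_m\quad(m>1),$$
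where the $\mathbb E_m\sim N(0,\Sigma_m)$ are independent and $\Sigma_m\succ0$. The between-layer edges are the nonzero entries of $B_m$. The within-layer edges are the nonzero off-diagonal entries of $\Omega_m=\Sigma_m^{-1}$. We assume the following.

**(S1)** Every node has at most $s$ parents and at most $d$ within-layer neighbors.

**(S2)** Every within-layer edge satisfies $|\omega_{jl}|\ge\kappa\sqrt{\omega_{jj}\omega_{ll}}$, where $\Omega_m=(\omega_{jl})$.

**(S3)** For every between-layer edge, the partial correlation of parent and child, given the rest of the parent's layer, is at least $\kappa$ in magnitude.

These conditions are invariant under rescaling of the nodes, and do not restrict the condition number. Where stated, we also assume:

**(E)** Every $\Sigma_m$ has condition number at most $\chi$, where $4\le\chi\le\infty$.

We observe $n$ independent samples under each of $K$ independent conditions. The conditions have the same graph, but may have different parameters.

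**Definition 1 (Sample complexity).** For a class of models, $n^*$ is the least $n$ for which some estimator returns the whole graph with probability at least $3/4$ under every model in the class. The number $n^\circ$ is defined likewise when the set of between-layer edges, but not their weights, is revealed.

Clearly $n^\circ\le n^*$. When discussing one layer of $q$ nodes, we drop the index $m$ and write its data as $Y=XB+E$. We let $X_j$ be the submatrix formed by the parents of node $j$, $B_j$ their weights, and $P_j$ the projection onto the column span of $X_j$. If the parents are known, the residuals
$$R_j=(I-P_j)Y_j=(I-P_j)E_j$$
are observable. For a node without parents, $P_j=0$.

**Definition 2 (Accuracy).** A symmetric matrix $\widetilde\Sigma$ is $(k,\delta)$-accurate for $\Sigma$ if $|\theta^T(\widetilde\Sigma-\Sigma)\theta|\le\delta\|\theta\|_\Sigma^2$ for all $\theta$ with at most $k$ nonzero entries.

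**Lemma 1.** Let $(y,x)$ be a nondegenerate centered Gaussian vector. Suppose that the regression of $y$ on $x$ has support $S$, $|S|\le k$, and that each $x_l$, $l\in S$, has partial correlation at least $\kappa$ in magnitude with $y$ given the other coordinates. Then $S$ can be computed from any matrix that is $(2k+1,\kappa/10)$-accurate for the covariance of $(y,x)$. The sample covariance of $Ck\kappa^{-2}\log p$ observations is such a matrix with probability at least $1-p^{-10}$.

Thus $Cs\kappa^{-2}\log p$ samples recover all between-layer edges. If the weights were known as well, $Cd\kappa^{-2}\log p$ samples would recover the within-layer edges.

### 2.2 Algorithms

Both procedures below take the parents as given, use one condition, and treat each layer separately. If a step has no solution, the output is arbitrary.

**Algorithm 1** (Full adjustment)

1. For each node $j$ and each set $T\not\ni j$ with $|T|\le d$, regress $Y_j$ on $Y_T$ and all parents of $T\cup\{j\}$. Let $\hat v_T$ be the residual sum of squares divided by its degrees of freedom.
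2. Estimate the neighborhood of $j$ by the intersection of all $T$ with $\hat v_T\le(1+\kappa^2/2)\min_{T'}\hat v_{T'}$.

With fewer than $sd$ samples these regressions can be saturated. We then discard only those directions of the sample space in which the regression weights disturb a given contrast $\theta$ the most. For a batch of $N\ge12s$ samples, let $\Pi$ project onto the eigenvectors of $\sum_l\theta_l^2P_l$ with eigenvalue at most $2s\|\theta\|^2/N$. Define
$$Q(\theta)=\sum_{j,l}\theta_j\theta_l\frac{R_j^T\Pi R_l}{t_{jl}},\qquad t_{jl}=\operatorname{Tr}\{(I-P_j)\Pi(I-P_l)\}.\tag{1}$$

Put $L=(\kappa^{-2}+d\kappa^{-1})\log p$, $k=4d+2$ and $N=\lfloor n/2\rfloor$. There are two cases.

- *Case A:* $sd\le(s^2\chi^2L)^{1/3}$. Set $\nu=1$, and let $\mathcal N$ contain all $k$-sparse unit vectors. In place of (1), use $Q(\theta)=\|\Pi_UY\theta\|^2/\operatorname{rank}\Pi_U$, where $\Pi_U$ projects away from all parents of $U=\operatorname{supp}\theta$.
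- *Case B:* otherwise. Set $\nu=1+\chi s/N$ and use (1). Let $\mathcal N$ be the union of minimal $(8\sqrt\chi)^{-1}$-nets of the unit spheres on sets of at most $k$ coordinates.

**Algorithm 2** (Partial adjustment)

1. Let $\delta=C_0\nu\sqrt{d\log p/N}$. From the first $N$ samples, find a symmetric $\widetilde\Sigma$ with $|Q(\theta)-\theta^T\widetilde\Sigma\theta|\le\delta\,\theta^T\widetilde\Sigma\theta$ for all $\theta\in\mathcal N$.
2. For each pair $j\ne l$, let $\hat\theta_1$ minimize $\theta^T\widetilde\Sigma\theta$ over vectors with $j$th entry $1$, $l$th entry $0$, and at most $2d$ other nonzero entries. Define $\hat\theta_2$ with $j$ and $l$ exchanged. Set $u_a=\hat\theta_a/(\hat\theta_a^T\widetilde\Sigma\hat\theta_a)^{1/2}$.
3. Using the next $N$ samples, declare an edge if $|Q(u_1+u_2)-Q(u_1-u_2)|>\kappa$.

### 2.3 Sample complexity bounds

Our first result is the product law.

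**Theorem 2.** Assume (S1)–(S3) and $p\ge(s+1)(d+1)$, and let $K\ge1$ be arbitrary.

(I) If $n\le sd$, every estimator has worst-case error probability at least $1/2$. This holds with two layers and known between-layer edges.

(II) If $n\ge s(d+1)+Cd\kappa^{-4}\log p$, Algorithm 1 recovers all within-layer edges with probability at least $1-1/p$.

Lemma 1 supplies the parents from the same data, which gives the following.

**Corollary 3.** Under the same assumptions,
$$sd<n^\circ\le n^*\le\max\{s(d+1)+Cd\kappa^{-4}\log p,\ Cs\kappa^{-2}\log p\}.$$
If $\kappa$ is fixed and $\min(s,d)/\log p\to\infty$, then $n^*=(1+o(1))sd$, uniformly in $K$.

**Remark 1.** A competing formulation imposes sparsity on $B\Omega$ instead of $B$ (Yuan and Zhang, 2014). There, the regression of a node on the rest of its layer and the layer above has at most $s+d$ terms. If these have partial correlations at least $\kappa$ in magnitude, Lemma 1 recovers them from $C(s+d)\kappa^{-2}\log p$ samples. The two formulations have equally many parameters, but sample complexities of different orders.

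Next we describe how the product emerges as the condition number grows. Define
$$\Psi(x)=s+x+\min\{sd,\ (s^2\chi^2x)^{1/3}\}.$$

**Theorem 4.** Assume (S1)–(S3) and (E), with $K=1$ and $p\ge(s+1)^2(d+1)^2$. Then
$$c\,\Psi(\kappa^{-2}\log p)\le n^\circ\le C\,\Psi\big((\kappa^{-2}+d\kappa^{-1})\log p\big).$$
At the upper bound, Algorithm 2 succeeds with probability at least $1-1/p$. In particular, $n^\circ\asymp\Psi(\kappa^{-2}\log p)$ whenever $\kappa\le1/d$. The same bounds hold for $n^*$ after adding $Cs\kappa^{-2}\log p$ on the right.

**Remark 2.** Let $\kappa\le1/d$ and $x=\kappa^{-2}\log p\le sd$. For bounded $\chi$ we have $n^\circ\asymp s+x$, so the two costs add. This persists until $\chi^2\asymp(s+x)^3/(s^2x)$. The complexity then grows as $\chi^{2/3}$, and reaches $sd$ at $\chi^2\asymp sd^3/x$. The product therefore appears at condition numbers that are polynomial in the degrees.

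## 3 The Role of the Within-layer Graph

### 3.1 Formulation

The lower bounds above use cliques. We now ask which feature of a general graph causes the difficulty. In this section $K=1$, there are two layers, the parents are known, and we assume:

**(C)** The parent sets of different nodes are disjoint, and the corresponding blocks of the upper layer are mutually independent.

This is an idealization of *cis*-regulation, where each gene responds to the markers in its own genomic region. The covariance inside a block is arbitrary. The models used to prove the lower bounds of Section 2 satisfy (C).

Let $D=\operatorname{diag}(\Omega)$, and define
$$\lambda(\Omega)=\Lambda_{\max}(D^{-1/2}\Omega D^{-1/2}).$$
We always have $1\le\lambda(\Omega)\le d+1$. A bound on $\lambda(\Omega)$ does not restrict the smallest eigenvalue. For example, every diagonally dominant $\Omega$, including every grounded graph Laplacian, satisfies $\Omega\preceq2D$ and hence $\lambda(\Omega)\le2$.

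By Theorem 5 of Lovász (1979), $\vartheta(\bar G)$ is the maximum of $\sum_j\langle\phi,v_j\rangle^2$ over unit vectors $\phi,v_1,\dots,v_q$ with $v_j\perp v_l$ whenever $j\ne l$ are nonadjacent in $G$. The maximum over $\phi$ is the largest eigenvalue of the Gram matrix of the $v_j$. Hence
$$\sup\{\lambda(\Omega):\Omega\succ0\text{ vanishes on the non-edges of }G\}=\vartheta(\bar G).\tag{2}$$
This number lies between the clique number and the chromatic number of $G$.

We measure the error in the between-layer weights by
$$\ell(\widehat B)=\sup_{\theta\ne0}\frac{\|(\widehat B-B)\theta\|_{\Sigma_x}^2}{\|\theta\|_\Sigma^2},$$
where $\Sigma_x$ is the covariance of the upper layer. This is the largest relative increase in the variance of a contrast of the lower-layer errors when $\widehat B$ is used in place of $B$.

### 3.2 Alternating algorithm

Fix $\lambda\in[1,d+1]$. Let $\mathcal L$ be the set of positive semidefinite $q\times q$ matrices with unit diagonal, at most $d$ other nonzero entries per row, and norm at most $\lambda$. Split the sample into six parts of size $N_0=\lfloor n/6\rfloor$.

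**Algorithm 3** (Alternating estimation)

1. On part 1, call $(\widetilde B,\sigma,A)$ *feasible* if $\widetilde B$ respects the parent sets, $\sigma\in(0,\infty)^q$, $A\in\mathcal L$ and
$$\|(Y-X\widetilde B)\operatorname{diag}(\sigma)^{-1}A\|_F^2\le2N_0q.$$
Initialize $\widehat B_j$ at any $b$ such that $\|X_j(b-\widetilde B_j)\|^2\le32N_0q\sigma_j^2$ for every feasible triple.
2. Cut part 2 into $2T$ equal batches, where $T=\lceil\log_2(64q\lambda)\rceil$. Repeat the following $T$ times, with a new batch for each step and with $\widehat E=Y-X\widehat B$.
   - (a) For each $j$, let $\hat\theta^j$ minimize $\|\widehat E\theta\|$ over vectors with $j$th entry $1$ and at most $d$ other nonzero entries.
   - (b) For all $j$ simultaneously, update $\widehat B_j$ by regressing $Y_j+\sum_{l\ne j}\hat\theta^j_l\widehat E_l$ on $X_j$.
3. Perform (a) on part 3. From the resulting state, perform (b) separately on parts 4 and 5, to obtain $\widehat B^{(1)}$ and $\widehat B^{(2)}$.
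4. On part 6, let $\widetilde\Sigma$ be the symmetric part of $(Y-X\widehat B^{(1)})^T(Y-X\widehat B^{(2)})/N_0$. Select each neighborhood from $\widetilde\Sigma$ by Lemma 1.

Step 2 alternates between neighborhood coefficients and regression weights, as in Majumdar and Michailidis (2018). Step 1 is what makes the number of iterations independent of the condition number.

### 3.3 Properties of the estimators

**Theorem 5.** Assume (C), and that the lower-layer nodes satisfy (S1).

(I) If $\lambda(\Omega)\le\lambda$ and $n\ge C\lambda(s+d)\log^3p$, then with probability at least $1-1/p$,
$$\ell(\widehat B^{(1)})\le C\lambda\,\frac{s+\log p}{n}.$$
If also (S2) holds and $n\ge Cd\kappa^{-2}\log p$, then Algorithm 3 recovers the lower-layer graph with the same probability.

(II) Suppose every lower-layer node has $s$ parents, and $n\ge s$. For every $\Omega\succ0$, and every estimator, even one that knows $\Omega$,
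$$\sup_B P\big(\ell(\widehat B)\ge c\,s\lambda(\Omega)/n\big)\ge3/4.$$

**Corollary 6.** Assume (C).

(I) Let $G$ be any graph of maximum degree at most $d$, and let each of its nodes have $s\ge\log p$ parents. Suppose $n\ge C\vartheta(\bar G)(s+d)\log^3p$. Over all $B$ and all $\Omega\succ0$ supported on $G$, the minimax rate in probability for the loss $\ell$ is
$$s\,\vartheta(\bar G)/n.$$

(II) Let $2\le\lambda\le d+1$ and $p\ge(s+1)(d+1)$. For the models satisfying (S1)–(S3) and $\lambda(\Omega)\le\lambda$,
$$s\lambda/3\le n^\circ\le C\{\lambda(s+d)\log^3p+d\kappa^{-2}\log p\}.$$

**Remark 3.** Under (C), the two costs therefore add, up to logarithms, on graphs of bounded chromatic number and for diagonally dominant precision matrices. This holds at any condition number. Majumdar and Michailidis (2018) assume both diagonal dominance and bounded eigenvalues in the lower layer. In the present setting, the first assumption alone suffices.

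## 4 Discussion

### 4.1 Performance improvement

Separate least squares estimates $B_j$ with prediction error of order $s\Sigma_{jj}/n$. Under (C), the contrast $\theta=\Omega e_j$ shows that its loss $\ell$ is at least of order $s\Sigma_{jj}\omega_{jj}/n$. This is unbounded even on a graph with one edge. By Theorem 5, the gain from joint estimation of the two layers can thus be arbitrarily large. Horizontal integration behaves differently: by Theorem 2, no number of conditions with a common graph compensates, in the worst case, for $n\le sd$.

### 4.2 Remaining challenges

Our procedures use exhaustive search, and we make no claim of computational efficiency. When $\kappa>1/d$, the arguments of $\Psi$ in the two bounds of Theorem 4 differ by the factor $1+d\kappa$. The bounds in Corollary 6(II) agree up to logarithms when $s\ge d$ and $s\lambda\ge d\kappa^{-2}$, but not in general. We do not know which invariant replaces $\vartheta(\bar G)$ when parents are shared.

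### 4.3 Extensions

The analyses of Algorithms 1 and 2 are conditional on $X$. They therefore apply to discrete or fixed covariates, such as genotypes, and to parents drawn from several earlier layers. The case of an unknown assignment of nodes to layers remains open, although our lower bounds apply to it.

# Appendix

## A Proofs of main results

We use two standard facts.

**(F1)** (Davidson and Szarek, 2001.) With probability at least $1-2e^{-x^2/2}$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$. Whitening and a union bound over supports give the following consequence. In dimension at most $p$, the sample covariance of $N\ge k\log p$ centered Gaussian observations is $(k,C\sqrt{k\log p/N})$-accurate with probability at least $1-p^{-10}$.

**(F2)** (Rudelson and Vershynin, 2013.) For a standard Gaussian vector $g$, with probability at least $1-2e^{-x}$,
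$$|g^TMg-\operatorname{Tr}M|\le C(\|M\|_F\sqrt x+\|M\|x).$$

### Proof of Theorem 2

*Part (I).* Take an upper layer of independent standard Gaussians, and place all unused nodes in it. A *cell* of size $m$ is a set of $m$ lower-layer nodes with errors
$$G(I-vv^T)+\varepsilon Wv^T,\qquad v=m^{-1/2}\mathbf 1,$$
where $G\in\mathbb R^{n\times m}$ and $W\in\mathbb R^n$ are independent and standard Gaussian. Different cells are independent, except that two cells may be *coupled*, meaning that $\operatorname{Cov}(W,W')=tI$ with $t=2\kappa\le1/2$.

Consider cells of sizes $m,m'$, with $\varepsilon^{-2}\ge\max(m,m',2)$. Put $g=\varepsilon^{-2}/(1-t^2)$, reading $t=0$ if they are uncoupled. Their precision matrix is
$$\begin{pmatrix}I+(g-1)vv^T&-gt\,vv'^T\\-gt\,v'v^T&I+(g-1)v'v'^T\end{pmatrix}.$$
The partial correlations inside the first cell and across the cells have magnitudes
$$\frac{g-1}{m-1+g}\ge\frac14,\qquad\frac{gt}{\sqrt{(m-1+g)(m'-1+g)}}\ge\frac t2,$$
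and the second cell is like the first. Thus (S2) holds, the degrees are at most $m+m'-1$, and coupling changes the graph. The eigenvalues of $\Sigma$ lie in $[\varepsilon^2/2,1]$. A between-layer weight $b\ge1$ gives partial correlation $b/(b^2+\Sigma_{jj})^{1/2}\ge2^{-1/2}$, so (S3) holds for such weights.

The next lemma reduces the data to the residuals, and the one after it bounds the information they contain.

**Lemma 7.** Fix the parent sets, the law of $X$, $n$, $K$, and finitely many candidates for $\Sigma$. The minimax probability of misidentifying $\Sigma$ from $(X,Y)$, over weights in $[1,\infty)$, is at least the Bayes error of identifying it from $(X,R)$ under the uniform prior on the candidates.

**Lemma 8.** Suppose all parent sets are disjoint, and in each cell either every node has $s$ parents or none has any. For one condition, the Kullback–Leibler divergence of the law of $(X,R)$ with two cells coupled from its law with them uncoupled is at most $t^2n\beta\beta'$. Here $\beta,\beta'\in[0,1]$ are attached to the two cells. For a cell of size $m$ with parents:

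(a) $\beta=0$ if $n\le s$;

(b) $\beta\le2\varepsilon^2n/s$ if $n\le sm/2-1$;

(c) $\beta\to0$ as $\varepsilon\to0$ if $n\le sm$.

Take one cell of size $d$ with parents, and one cell of size $1$ without. Under one hypothesis they are coupled in every condition, and under the other in none. If $n\le sd$, Lemma 8(c) shows that the divergence, which is at most $Kt^2n\beta$, tends to zero with $\varepsilon$. By Pinsker's inequality the Bayes error tends to $1/2$. Lemma 7 gives (I).

*Part (II).* Let $v_T$ be the conditional variance of the $j$th error given the errors in $T$. The regressors in Algorithm 1 span the same space as $E_T$ and the parents of $T\cup\{j\}$, and $Y_j-E_j$ lies in this space. Hence, given $(X,E_T)$,
$$\hat v_T/v_T\sim\chi^2_r/r,\qquad r\ge n-s(d+1)-d,$$
where $\chi^2_r$ denotes the chi-squared law with $r$ degrees of freedom. Put $\gamma=\kappa^2/8$. By (F2) and a union bound, with probability at least $1-1/p$ all these ratios lie in $[1-\gamma,1+\gamma]$.

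If $T$ contains the neighborhood of $j$, then $v_T=1/\omega_{jj}$. If $T$ misses a neighbor $l$, then $v_T$ is at least the conditional variance given all errors other than $j$ and $l$. So
$$v_T\ge\frac1{\omega_{jj}(1-\kappa^2)}\ge\frac{1+8\gamma}{\omega_{jj}}.$$
We have $1+\gamma\le(1+4\gamma)(1-\gamma)$ and $(1-\gamma)(1+8\gamma)>(1+4\gamma)(1+\gamma)$. Therefore step 2 retains exactly the candidate sets containing the neighborhood, and their intersection is the neighborhood. ∎

### Proof of Theorem 4

*Lower bound.* By monotonicity in $\chi$, we may assume $\chi<\infty$. Put
$$\varepsilon^2=2/\chi,\quad m=\min\{\lfloor(d+1)/2\rfloor,\lfloor\chi/2\rfloor\},\quad x=\kappa^{-2}\log p,\quad z=(s^2\chi^2x)^{1/3}.$$
Use $J=\lfloor\sqrt p\rfloor$ pairs of cells of size $m$, all with disjoint parent sets of size $s$. They occupy at most $J(d+1)(s+1)\le p$ nodes. Under hypothesis $i$, only pair $i$ is coupled. These $J$ models have different graphs and satisfy (S1)–(S3) and (E).

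The mutual information between a uniform $i$ and $(X,R)$ is at most the average divergence from the model without couplings. By Lemma 8, this is at most $4\kappa^2n\beta^2$. It is at most $(\log J)/4$ in each of the following cases:
$$n\le s;\qquad n\le cx;\qquad n\le\min\{sm/2-1,\ cz\}.$$
In the last case we used $4\kappa^2n\beta^2\le64\kappa^2n^3/(s\chi)^2$. Fano's inequality and Lemma 7 then give error probability at least $1/2$. Since $m\ge\min(d,\chi)/4$,
$$n^\circ\ge c\,(s+x+\min\{sd,s\chi,z\}).$$
Finally, $z>s\chi$ implies $z^3<z^2x$, that is, $z<x$. So the term $s\chi$ can be removed from the minimum after changing $c$.

*Upper bound.* We condition on $X$ and use the following lemma.

**Lemma 9.** Let $P_1,\dots,P_q$ be any fixed projections of rank at most $s$, let $N\ge12s$, and let $\nu=1+\chi s/N$. For fixed $\theta$ and $1\le x\le N$, with probability at least $1-2e^{-x}$ the statistic (1) satisfies
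$$\big|Q(\theta)-\|\theta\|_\Sigma^2\big|\le C\nu\sqrt{x/N}\,\|\theta\|_\Sigma^2.\tag{3}$$

Suppose $n\ge C\Psi(L)$. In both cases, $\nu^2L/N$ can be made smaller than any given constant by increasing $C$. We may therefore assume that $\delta^2\le c\kappa$ and $\nu\sqrt{\log p/N}\le c\kappa$, with $c$ as small as we wish.

In Case A, $\operatorname{rank}\Pi_U\ge N/2$. On vectors with support $U$, $Q$ is the quadratic form of a Gaussian sample covariance with that many observations. Thus (3) holds with $\nu=1$. By (F1) and a union bound over $U$, with probability at least $1-p^{-10}$,
$$\big|Q(\theta)-\|\theta\|_\Sigma^2\big|\le\delta\|\theta\|_\Sigma^2\quad\text{for all }\theta\in\mathcal N.\tag{4}$$
In Case B, $\chi^2\le sd^3\le p^4$, so $|\mathcal N|\le p^{Cd}$. Then (4) follows from Lemma 9.

On the event (4), $\Sigma$ is feasible in step 1, and any solution $\widetilde\Sigma$ has relative error at most $3\delta$ on $\mathcal N$. In Case B, the map $\theta\mapsto\Sigma_{UU}^{1/2}\theta/\|\theta\|_\Sigma$ sends the net on $U$ to a $1/4$-net of the sphere. The norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on such a net. In both cases, then, $\widetilde\Sigma$ is $(k,6\delta)$-accurate.

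Fix $j\ne l$. Let $\theta_1^*$ and $\theta_2^*$ be the contrasts giving the residuals of errors $j$ and $l$ after regression on all errors outside $\{j,l\}$. They involve only neighbors of $j$ or $l$, so they are feasible in step 2. The correlation of these residuals is $\rho=-\omega_{jl}/\sqrt{\omega_{jj}\omega_{ll}}$.

The vectors $h_a=\hat\theta_a-\theta_a^*$ vanish on $\{j,l\}$, so they are $\Sigma$-orthogonal to both $\theta_1^*$ and $\theta_2^*$. The optimality of $\hat\theta_a$ gives
$$(1-6\delta)\|h_a\|_\Sigma^2\le h_a^T\widetilde\Sigma h_a\le-2h_a^T(\widetilde\Sigma-\Sigma)\theta_a^*\le12\delta\|h_a\|_\Sigma\|\theta_a^*\|_\Sigma.$$
Hence $\|h_a\|_\Sigma\le24\delta\|\theta_a^*\|_\Sigma$. Since $\hat\theta_1^T\Sigma\hat\theta_2=\theta_1^{*T}\Sigma\theta_2^*+h_1^T\Sigma h_2$, we obtain
$$|u_1^T\Sigma u_2-a_{jl}\rho|\le C\delta^2\quad\text{for some }a_{jl}\in[1/2,2],$$
and $\|u_a\|_\Sigma\le2$.

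The second batch is independent of $u_1,u_2$. By (3), with probability at least $1-p^{-10}$, the quantity $\{Q(u_1+u_2)-Q(u_1-u_2)\}/4$ differs from $a_{jl}\rho$ by at most
$$C\delta^2+C\nu\sqrt{\log p/N}<\kappa/4.$$
Since $\rho=0$ or $|\rho|\ge\kappa$, step 3 decides correctly. A union bound over layers and pairs proves the claim for $n^\circ$, and Lemma 1 gives the claim for $n^*$. ∎

### Proof of Theorem 5

The procedure and the loss do not depend on the basis used inside a block of parents. We may therefore take the $X_j$ to be independent standard Gaussian matrices. Writing $\Delta_j=B_j-\widehat B_j$, we have
$$\ell(\widehat B)=\sup_\theta\frac{\sum_j\theta_j^2\|\Delta_j\|^2}{\|\theta\|_\Sigma^2}.$$

*Part (I).* Let $\alpha=\max_j\omega_{jj}\|\Delta_j\|^2$. The bound $\Omega\preceq\lambda D$ implies $D^{-1}\preceq\lambda\Sigma$. Therefore
$$\operatorname{diag}(\|\Delta_j\|^2)\preceq\lambda\alpha\Sigma,\qquad\ell(\widehat B)\le\lambda\alpha.\tag{5}$$
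We use $O(\log p)$ events below, each of which fails with probability at most $p^{-5}$.

*Initialization.* The main ingredient is a lower isometry bound that is uniform over $\mathcal L$.

**Lemma 10.** Let $X_1,\dots,X_q$ be independent standard Gaussian matrices with $N\ge C\lambda(s+d)\log^3p$ rows and at most $s$ columns. With probability at least $1-p^{-5}$,
$$\langle U,UA\rangle\ge\tfrac12\|U\|_F^2$$
for all $A\in\mathcal L$ and all matrices $U$ whose $j$th column lies in the span of $X_j$ for every $j$.

Let $O$ be an orthonormal basis of the span of at most $d+1$ columns of $E$. Given $E$, the matrix $X_j^TO$ is standard Gaussian. By (F1) and a union bound, for all $j$ and all $f$ in any such span,
$$\|P_jf\|\le\eta\|f\|,\qquad\eta=C\sqrt{(s+d\log p)/N_0}\le\frac1{4\sqrt\lambda}.\tag{6}$$

Take any feasible triple, and set
$$U=X(B-\widetilde B)\operatorname{diag}(\sigma)^{-1},\quad F=E\operatorname{diag}(\sigma)^{-1}A,\quad Z=F+UA,\quad w^2=\langle U,UA\rangle.$$
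Feasibility says that $\|Z\|_F^2\le2N_0q$. By (6), $|\langle U,F\rangle|\le\eta\|U\|_F\|F\|_F$. Since $A^2\preceq\lambda A$, we also have $\|F\|_F\le\|Z\|_F+\sqrt\lambda\,w$. Lemma 10 now yields
$$w^2=\langle U,Z\rangle-\langle U,F\rangle\le\sqrt2\,w\Big(\tfrac54\|Z\|_F+\tfrac14w\Big).$$
Hence $\|U\|_F\le\sqrt2\,w\le4\|Z\|_F$, and $\|U\|_F^2\le32N_0q$.

This shows that $b=B_j$ satisfies all constraints in step 1, so the initial value exists. Moreover, the true triple $(B,(\omega_{jj}^{-1/2})_j,D^{-1/2}\Omega D^{-1/2})$ is feasible with high probability, because each column of its matrix $Z=E\Omega D^{-1/2}$ is standard Gaussian. The constraint from this triple, with $X_j^TX_j\succeq N_0I/2$, gives $\alpha\le64q$ at initialization.

*Contraction.* Consider one iteration with batches of size $N$, conditionally on the past. By (5), the rows of $\widehat E$ have covariance
$$\Gamma=\Sigma+\operatorname{diag}(\|\Delta_l\|^2)\preceq(1+\lambda\alpha)\Sigma.$$
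By (F1), their sample covariance is $(d+1,1/3)$-accurate. Comparing $\hat\theta^j$ with the feasible vector $\Omega e_j/\omega_{jj}$ gives
$$\|\hat\theta^j\|_\Gamma^2\le2(1+\lambda\alpha)/\omega_{jj}.$$
The response in step (b) is $X_jB_j+z_j$, where
$$z_j=E\hat\theta^j+\sum_{l\ne j}\hat\theta^j_lX_l\Delta_l.$$
By (C), $z_j$ is independent of $X_j$. Its entries are independent centered Gaussians with a common variance of at most $\|\hat\theta^j\|_\Gamma^2$. The new error is $-(X_j^TX_j)^{-1}X_j^Tz_j$. So (F1) and (F2) give
$$\alpha_{\rm new}\le C_1\frac{s+\log p}{N}(1+\lambda\alpha).\tag{7}$$

In step 2 we have $N\ge cn/\log p$, so $\alpha_{\rm new}\le\alpha/2+1/(2\lambda)$. After $T$ iterations, $\alpha\le2/\lambda$. Applying (7) in step 3 shows that both final estimates satisfy
$$\alpha\le C(s+\log p)/n\le1/\lambda.$$
With (5), this proves the bound on the loss.

*Graph selection.* In step 4, $\widetilde\Sigma=S_+-S_-$, where $S_\pm$ are the sample covariances of half the sum and half the difference of the two residual matrices. By (5), both population covariances are at most $2\Sigma$. Their difference is
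$$\Sigma+\operatorname{diag}\big(\langle\Delta_j^{(1)},\Delta_j^{(2)}\rangle\big).$$
Condition on parts 1–4 and on $X_j$ in part 5. Then $\langle\Delta_j^{(1)},\Delta_j^{(2)}\rangle$ is a centered Gaussian with variance at most $C\|\Delta_j^{(1)}\|^2/(n\omega_{jj})$. Hence
$$\max_j\omega_{jj}|\langle\Delta_j^{(1)},\Delta_j^{(2)}\rangle|\le C\sqrt{(s+\log p)\log p}\,/n.$$
By (F1) and $D^{-1}\preceq\lambda\Sigma$, the matrix $\widetilde\Sigma$ is $(2d+1,\delta')$-accurate, with
$$\delta'=C\sqrt{d\log p/n}+C\lambda\sqrt{(s+\log p)\log p}\,/n.$$
Since $\lambda\le2d$,
$$\lambda\kappa^{-1}\sqrt{(s+\log p)\log p}\le\lambda(s+\log p)+2d\kappa^{-2}\log p.$$
The assumptions on $n$ therefore give $\delta'\le\kappa/10$, and Lemma 1 applies.

*Part (II).* Draw $B_j\sim N(0,I_s/\omega_{jj})$ independently. Given the data and all other weights, $B_j$ is Gaussian with precision $\omega_{jj}(X_j^TX_j+I)$. By (F1), $\|X_j\|^2\le36n$ with probability at least $0.99$. A ball has the largest Gaussian measure when it is centered at the mean (Anderson's inequality). So for every estimator and a small enough $c$,
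$$P\big(\omega_{jj}\|\Delta_j\|^2\le cs/n\big)\le0.01+P(\chi_s^2\le37cs)\le0.02.$$

Let $\phi$ be a unit leading eigenvector of $D^{-1/2}\Omega D^{-1/2}$, and let $\theta=D^{1/2}\phi$. Then $\|\theta\|_\Sigma^2=1/\lambda(\Omega)$, and
$$\ell(\widehat B)\ge\lambda(\Omega)\sum_j\phi_j^2\,\omega_{jj}\|\Delta_j\|^2.$$
This also covers estimators that do not respect the parent sets: for $\theta_j\ne0$, take $\widehat B_j$ to be the $j$th block of $\widehat B\theta$ divided by $\theta_j$. By Markov's inequality, with probability at least $0.96$ the indices with $\omega_{jj}\|\Delta_j\|^2\le cs/n$ carry at most half of the weights $\phi_j^2$. On that event, $\ell(\widehat B)\ge cs\lambda(\Omega)/(2n)$. The supremum over $B$ is at least the prior average. ∎

### Proof of Corollary 6

Part (I) follows from Theorem 5 and (2). The upper bound in (II) follows from Theorem 5(I), with Lemma 1 for the upper layer. For the lower bound, use the construction of Theorem 2(I) with cells of sizes $\lfloor\lambda\rfloor-1$ and $1$. It satisfies (C). Its lower layer has $\lfloor\lambda\rfloor$ nodes, so $\lambda(\Omega)\le\lambda$. Hence $n^\circ>s(\lfloor\lambda\rfloor-1)\ge s\lambda/3$. ∎

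## B Proofs of auxiliary results

### Proof of Lemma 1

Let $b$ be the regression vector and $\sigma^2$ the residual variance. For $U\supseteq S$ and $l\in U$, let $\rho_{l,U}$ be the partial correlation of $y$ and $x_l$ given $x_{U\setminus l}$. Then
$$\frac{\rho_{l,U}^2}{1-\rho_{l,U}^2}=\frac{b_l^2\operatorname{Var}(x_l\mid x_{U\setminus l})}{\sigma^2}.$$
The right side does not increase with $U$. Thus $|\rho_{l,U}|\ge\kappa$ for $l\in S$, and $\rho_{l,U}=0$ otherwise.

Schur complements preserve the positive semidefinite order. For $|U|\le2k$, a $(2k+1,\delta)$-accurate matrix therefore gives the $2\times2$ conditional covariance of $(y,x_l)$ within factors $1\pm\delta$. For $\delta\le1/4$, the resulting correlation $\tilde\rho_{l,U}$ is within $4\delta$ of $\rho_{l,U}$. At $\delta=\kappa/10$ this error is less than $\kappa/2$.

Accept a set $T$ with $|T|\le k$ if $\{l\in U:|\tilde\rho_{l,U}|>\kappa/2\}=T$ for every $U\supseteq T$ with $|U|\le2k$. Then $S$ is accepted. If $T$ is accepted, the choice $U=T\cup S$ shows that $T=S$. The last assertion of the lemma is (F1). ∎

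### Proof of Lemma 7

Draw all weights, in all conditions, independently and uniformly from $[1,1+a]$. Let $\xi_j=X_j^+E_j$, where $X_j^+$ is the pseudoinverse. Then
$$Y_j=X_j(B_j+\xi_j)+R_j.$$
Given $(X,E)$, the total variation distance between the laws of $B+\xi$ and $B$ is at most $\min(1,\|\xi\|_1/a)$. By dominated convergence, the distance between the laws of $(X,Y)$ and $(X,XB+R)$ tends to zero as $a\to\infty$, under every candidate. The latter pair can be simulated from $(X,R)$ without knowing $\Sigma$. Since the worst-case error is at least the average error, the claim follows. ∎

### Proof of Lemma 8

Condition on $X$. The residuals of a cell form a Gaussian vector whose law does not depend on the coupling. Whiten this vector on its support, let $J$ be its covariance with $W$, and put $M=J^TJ\preceq I$. Define $J',M'$ likewise for the other cell. Under coupling, the two whitened vectors have cross-covariance $tJJ'^T$. Since $t\le1/2$, the divergence is
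$$-\tfrac12\log\det(I-t^2JJ'^TJ'J^T)\le t^2\operatorname{Tr}(MM').$$
The matrices $M,M'$ depend on disjoint parts of $X$, so they are independent. By rotation invariance, their means are $\beta I$ and $\beta'I$ for some $\beta,\beta'\in[0,1]$. Averaging over $X$ gives the stated bound. If $n\le s$, the residuals of a cell with parents vanish, which proves (a).

A linear statistic of the residuals of a cell has the form $h=\sum_lh_l^TE_l$, with $P_lh_l=0$. Put $\bar h=\sum_lv_lh_l$ and $\bar P=m^{-1}\sum_lP_l$. Then $\operatorname{Cov}(W,h)=\varepsilon\bar h$. Also,
$$\operatorname{Var}(h)=\sum_l\|h_l-v_l\bar h\|^2+\varepsilon^2\|\bar h\|^2\ge\bar h^T(\bar P+\varepsilon^2I)\bar h,$$
where we applied $P_l$ to the $l$th vector in the sum. Since $a^TMa=\sup_h\operatorname{Cov}(a^TW,h)^2/\operatorname{Var}(h)$, it follows that
$$M\preceq\varepsilon^2(\bar P+\varepsilon^2I)^{-1}.$$
If $n\le sm$, the $sm$ parent columns span $\mathbb R^n$ almost surely, so $\bar P\succ0$. Dominated convergence gives (c).

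For (b), we may assume $n>s$. Rotation invariance gives $\mathbb E[X_lX_l^T\mid P_l]=nP_l$. Thus $nm\bar P$ is the conditional mean, given the projections, of the Wishart matrix $V=\sum_lX_lX_l^T$. This matrix satisfies $\mathbb EV^{-1}=I/(sm-n-1)$. Since the trace of the inverse is convex, Jensen's inequality gives
$$n\beta\le\varepsilon^2\,\mathbb E\operatorname{Tr}\bar P^{-1}\le\frac{\varepsilon^2n^2m}{sm-n-1}\le\frac{2\varepsilon^2n^2}{s}.\qquad∎$$

### Proof of Lemma 9

The matrix $\sum_l\theta_l^2P_l$ has trace at most $s\|\theta\|^2$, so $r=\operatorname{rank}\Pi\ge N/2$. Also $|t_{jl}-r|\le3s$, so $t_{jl}\ge N/4$. Since $\mathbb E[R_j^T\Pi R_l]=\Sigma_{jl}t_{jl}$, the statistic $Q(\theta)$ is unbiased for $\|\theta\|_\Sigma^2$. Write
$$Q(\theta)=\frac{\|\Pi R\theta\|^2}{r}+\operatorname{vec}(R)^T(F\otimes\Pi)\operatorname{vec}(R),\qquad F_{jl}=\theta_j\theta_l\Big(\frac1{t_{jl}}-\frac1r\Big).$$

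Let $a$ be a unit vector in the range of $\Pi$. Then $a^TR\theta=a^TE\theta-\sum_l\theta_l(P_la)^TE_l$. By the definition of $\Pi$ and the bound $\Lambda_{\max}(\Sigma)\|\theta\|^2\le\chi\|\theta\|_\Sigma^2$,
$$\operatorname{Var}(a^TR\theta)\le2\|\theta\|_\Sigma^2+2\Lambda_{\max}(\Sigma)\sum_l\theta_l^2\|P_la\|^2\le4\nu\|\theta\|_\Sigma^2.$$
As a quadratic form in standard Gaussians, the first term of $Q$ therefore has operator norm at most $8\nu\|\theta\|_\Sigma^2/N$ and rank at most $N$.

For the second term, $\|F\|_F\le24s\|\theta\|^2/N^2$ and $\operatorname{Cov}(\operatorname{vec}R)\preceq\Lambda_{\max}(\Sigma)I$. Its operator norm is thus at most $24\nu\|\theta\|_\Sigma^2/N$, and its Frobenius norm is at most $\sqrt N$ times this bound. Applying (F2) to the sum of the two forms proves (3). ∎

### Proof of Lemma 10

By (F1), we may work on the event that $NI/2\preceq X_j^TX_j\preceq2NI$ for all $j$. Write $U_j=X_j\Delta_j$, and define
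$$H=\sum_{j\ne l}A_{jl}\langle U_j,U_l\rangle,\qquad\zeta=\sup\Big\{\frac{|H|}{N}:A\in\mathcal L,\ \sum_j\|\Delta_j\|^2\le1\Big\}<\infty.$$
Since $\langle U,UA\rangle=\|U\|_F^2+H$, it suffices to show that $\zeta\le1/4$.

*Two disjoint sets.* For disjoint nonempty sets $S,S'$, let $H_{S,S'}$ be the part of the sum with $j\in S$ and $l\in S'$. By symmetry assume $|S|\le|S'|=k$, and suppose that all $\|\Delta_j\|\le1$. Let $U_S$ be $U$ with the columns outside $S$ set to zero.

For fixed $(A,\Delta)$, and given $(X_j)_{j\in S}$, the variable $H_{S,S'}$ is a centered Gaussian with variance at most $\|U_SA\|_F^2$. Therefore
$$P\big(|H_{S,S'}|>\sqrt{2x}\,\|U_SA\|_F\big)\le2e^{-x}.\tag{8}$$
On our event, $A^2\preceq\lambda A$ gives the pointwise bound
$$\|U_SA\|_F^2\le\lambda\langle U_S,U_SA\rangle\le\lambda N(2+\zeta)|S|.\tag{9}$$

There are at most $p^{Cdk}$ choices of $S$, $S'$ and the support of the submatrix $A_{S,S'}$. For each choice, $H_{S,S'}$ depends on at most $(2s+d)k$ parameters in $[-1,1]$. Choose a $p^{-5}$-net of their admissible values in the maximum norm, consisting of admissible points. Altogether these nets have at most $\exp\{C(s+d)k\log p\}$ points. Passing to the net changes $H_{S,S'}$ by at most $6Ndk\sqrt s\,p^{-5}\le6Np^{-2}$.

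Apply (8) to every net point, with $x$ a large multiple of $(s+d)k\log p$, and sum the failure probabilities over $k$. By (9), outside an event of probability $p^{-10}$, all admissible choices satisfy
$$|H_{S,S'}|\le\gamma N\sqrt{|S||S'|},\qquad\gamma=C\sqrt{\frac{\lambda(s+d)(2+\zeta)\log p}{N}}+\frac6{p^2}.\tag{10}$$

*General vectors.* Let $\sum_j\|\Delta_j\|^2\le1$. Setting the blocks with $\|\Delta_j\|\le p^{-3}$ to zero changes $H$ by at most $4N/p$. Divide the remaining indices into $J\le C\log p$ classes
$$S_i=\{j:2^{-i-1}<\|\Delta_j\|\le2^{-i}\}.$$
By the Cauchy–Schwarz inequality, $\sum_i2^{-i}\sqrt{|S_i|}\le2\sqrt J$.

For a uniformly random subset $\mathcal I$ of the indices, $H$ is four times the average of $H_{\mathcal I,\mathcal I^c}$. Split both $\mathcal I$ and $\mathcal I^c$ into the classes $S_i$, and apply (10) to each pair after rescaling. This gives
$$\zeta\le16J\gamma+4/p.$$
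For $N\ge C\lambda(s+d)\log^3p$ and large $p$, the right side is at most $(\sqrt{2+\zeta}+1)/20\le(3+\zeta)/20$. Hence $\zeta\le3/19<1/4$. ∎
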